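# Detection Boundaries for Functional Linear Models: When Testing Is as Hard as Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax rate for testing a zero slope in functional linear regression under moment conditions. The curves are fully observed, and their standardized principal component scores, which may be dependent, have $p>2$ bounded moments. The errors are conditionally symmetric, possibly heteroscedastic, and have $q\ge2$ moments. If the covariance eigenvalues are of order $j^{-\gamma}$ and the slope has Sobolev smoothness $\beta$ in the eigenbasis, then the $L_2$ separation rate is $n^{-\beta/D}$, where
$$D=\max\Big\{2\beta+\gamma+\frac12,\ \ 2\beta+\gamma+\frac{2p}{q(p-2)},\ \ \frac{p}{p-2}\Big\}.$$
No spacing between eigenvalues is assumed. When $p=q=4$, testing and estimation have the same rate. When $p=4$ and the errors are homoscedastic Gaussian, the Gaussian sequence rate holds if and only if $2\beta+\gamma\ge3/2$. Adaptation to $(\beta,q)$ divides the effective sample size by $\sqrt{\log\log n}$, $\log\log n$ and $1$ in the three regimes. One scan test, whose level is valid at every sample size, attains all three adaptive rates.

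**Keywords:** Functional linear regression, minimax lower bound, heteroscedasticity, heavy tails, adaptive testing

## 1. INTRODUCTION

Suppose that we observe independent pairs $(Y_i,X_i)$ with
$$Y_i=\langle X_i,\theta\rangle+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $X_i$ is a centered random element of $L_2[0,1]$, and that we wish to test $H_0:\theta=0$. Let $(\kappa_j,\phi_j)$ be the eigenpairs of the covariance operator $\Gamma$ of $X$, and let $\xi_j=\kappa_j^{-1/2}\langle X,\phi_j\rangle$ be the standardized scores. Throughout, $\kappa_j\asymp j^{-\gamma}$ and $\theta$ lies in a Sobolev ellipsoid of order $\beta$ with respect to $(\phi_j)$.

Tests based on leading principal components go back to Cardot, Ferraty, Mas & Sarda (2003). Lei (2014) showed that a scan over dyadic numbers of components detects every slope whose norm is of larger order than
$$r_n^*=\Big(\frac{\sqrt{\log\log n}}{n}\Big)^{\beta/(2\beta+\gamma+1/2)}.\tag{2}$$
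This is the adaptive detection rate of the Gaussian sequence model (Ingster, Sapatinas & Suslina (2012)). It is polynomially smaller than the estimation rate $n^{-\beta/(2\beta+\gamma+1)}$ (Hall & Horowitz (2007)). Lei assumes fourth moments for the curves and their scores, homoscedastic Gaussian errors, and
$$\kappa_j-\kappa_{j+1}\ge cj^{-\gamma-1},\qquad \beta>\gamma+3/2.\tag{3}$$
He suggests that (3) might be avoidable, and he proposes multiplicative errors as a topic for further work.

Hilgert, Mas & Verzelen (2013) measure separation by $\|\Gamma^{1/2}\theta\|$ and need no spacing condition. Their errors are independent of $X$, and their optimal rate for polynomial decay requires $2\beta+\gamma>7/2$ (see their Remark 4.5). Shang & Cheng (2015) and Qu & Wang (2017) study penalized likelihood ratio tests, and Lin & Lin (2021) study a bootstrap test. Delaigle, Hall & Apanasovich (2009) treat heteroscedastic errors in prediction.

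This paper shows how far the rate (2) extends and what replaces it. We assume that each score has $p>2$ bounded moments, and that the error is symmetric given $X$ and has $q\ge2$ moments. This covers multiplicative errors $\varepsilon=s(X)Z$, where $Z$ is standard Gaussian and $\mathbb Es(X)^q<\infty$. Put
$$u=2\beta+\gamma,\qquad \rho=\frac p{p-2},\qquad a=\frac{2\rho}q.\tag{4}$$
Our results, in the minimax sense over this class, are as follows.

**P1.** For all $\beta>0$ and $\gamma>1$, the critical separation rate is $n^{-\beta/D}$ with $D=\max\{u+1/2,\ u+a,\ \rho\}$.

**P2.** When $p=q=4$, testing and estimation have the same rate, however smooth the slope is. Up to a logarithm, this already happens for one fixed law, which has the covariance of Brownian motion and error variance $1+\|X\|^2$.

**P3.** When $p=4$ and the errors are homoscedastic Gaussian, a modified scan attains (2) with (3) replaced by $2\beta+\gamma\ge3/2$. Below this threshold no test attains (2), even if the eigenvalues are well spaced.

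**P4.** Adaptation to $(\beta,q)$ replaces $n$ by $n/\sqrt{\log\log n}$ in the first regime and by $n/\log\log n$ in the second. It is free in the third. No test improves on these rates throughout an open set of $(\beta,q)$.

The two new regimes have a common cause. A moment bound on each score says little about combinations of scores, and the normalized sum of $m$ scores can vanish outside an event of probability $m^{-\rho}$. If $m^\rho\gg n$, the sample misses this event. If the sample does contain it, the error variance on it can still be as large as $m^a$. A signal in that one direction then competes with noise of size $m^a/n$, whereas the usual chi-squared fluctuation is $\sqrt m/n$.

The closest precedent for **P2** is Marteau & Sapatinas (2017). They show that detection and estimation rates coincide in a sequence model whose noise coordinates may be arbitrarily dependent. In (1) the observations are independent, and we determine how much of this effect the two moment conditions permit. A dimension exponent of the form $\max(1/2,2/q)$ appears in the heavy-tailed change point problem of Li, Chen, Wang & Yu (2023). In nonparametric regression with bounded conditional variances, Horowitz & Spokoiny (2001) obtain the usual adaptive rate. Our lower bound in the first regime is the classical one (Spokoiny (1996), Hilgert et al. (2013), Lei (2014)) and is included for completeness. The contributions here are the other two lower bounds, the price of adaptation in those regimes, and a test matching all three.

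Section 2 describes the model and the test. Section 3 states the main results, Section 4 gives the example in **P2**, and Section 5 discusses limitations. The longer proofs are in the Appendix.

## 2. PROBLEM FORMULATION AND METHODOLOGY

We write $\|\cdot\|$ for the $L_2$ and Euclidean norms. For operators, $\|\cdot\|_s$ is the Schatten norm, so that $\|\cdot\|_2$ is the Hilbert–Schmidt norm and $\|\cdot\|_\infty$ is the operator norm. The symbols $\zeta,\zeta_0,\zeta_1,\dots$ denote independent uniform signs, and $Z$ denotes an independent standard Gaussian variable.

### 2.1 Moment classes

Fix $\gamma>1$, $2<p<\infty$, $0<c_1\le c_2$, $B\ge3$ and $L>0$. For $2\le q<\infty$, let $\mathcal P_q$ be the set of laws $P$ of $(X,\varepsilon)$ with the following properties.

1. $\mathbb EX=0$, and $\Gamma$ has an orthonormal eigenbasis $(\phi_j)$ with non-increasing eigenvalues satisfying $c_1j^{-\gamma}\le\kappa_j\le c_2j^{-\gamma}$.
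2. $\mathbb E|\xi_j|^p\le B^p$ for all $j$.
3. $(X,\varepsilon)$ and $(X,-\varepsilon)$ have the same law, and $\sigma:=(\mathbb E|\varepsilon|^q)^{1/q}\in(0,\infty)$.

If some eigenvalues coincide, the choice of basis is regarded as part of $P$. With $\theta_j=\langle\theta,\phi_j\rangle$ and $\beta>0$, the alternatives are
$$\Theta(r)=\Big\{\theta:\ \sum_jj^{2\beta}\theta_j^2\le L^2\sigma^2,\ \ \|\theta\|\ge r\sigma\Big\}.$$
This set depends on $(\beta,q,P)$. Neither $P$ nor $\sigma$ is known.

### 2.2 The Trimmed Scan Test

Let $(\hat\kappa_j,\hat\phi_j)$ be the ordered eigenpairs of $\hat\Gamma=n^{-1}\sum_iX_i\otimes X_i$, with ties broken using the curves alone. Regression on the first $m$ components has the hat matrix
$$H_{ii'}=\sum_{j\le m,\ \hat\kappa_j>0}\frac{\langle X_i,\hat\phi_j\rangle\langle X_{i'},\hat\phi_j\rangle}{n\hat\kappa_j},$$
which is an orthogonal projection of rank at most $m$. For $y\in\mathbb R^n$ define
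$$G(y)=H\operatorname{diag}(y_1^2,\dots,y_n^2)H,\qquad T(y)=\|Hy\|^2-\operatorname{tr}G(y)=\sum_{i\ne i'}H_{ii'}y_iy_{i'}.$$

Let $K=\lfloor\log_2n\rfloor$ and $k,d\in\{0,\dots,K\}$. Take $m=2^k$, and discard the responses of high leverage by setting $\tilde y_i=y_i1\{H_{ii}\le2^{-d}\}$. For $x>0$ let
$$\psi_{k,d}(x)=1\Big\{T(\tilde Y)>2\|G(\tilde Y)\|_2\sqrt x+2\|G(\tilde Y)\|_\infty\,x\Big\}.\tag{5}$$
Write $h_k=\max_iH_{ii}$ for the largest leverage at dimension $2^k$, and put
$$w_{k,d}=\frac1{2(K+1)^2}+\frac{2^{-d-2}\,h_k}{(1+h_0+\dots+h_k)^2}.\tag{6}$$
The Trimmed Scan Test at level $\alpha\in(0,1)$ is
$$\psi_{\rm TS}=\max_{k,d}\ \psi_{k,d}\big(\log\{1/(\alpha w_{k,d})\}\big).$$
It uses none of $\beta,\gamma,p,q,L,\sigma$.

The dyadic scan comes from Lei (2014) and Hilgert et al. (2013). Removing the diagonal is a standard device (for example, Chen & Qin (2010)), and so is calibration by random signs (for example, Fromont, Laurent & Reynaud-Bouret (2013)). The trimming controls the noise when $a>1$. The second term in (6) directs part of the level to the dimensions at which large leverages first appear, which makes adaptation free in the third regime.

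**Lemma 2.1.** *Suppose that $\theta=0$ and that $(X,\varepsilon)$ and $(X,-\varepsilon)$ have the same law. Then $\mathbb E\psi_{k,d}(x)\le e^{-x}$ and $\mathbb E\psi_{\rm TS}\le\alpha$ for every $n$.*

*Proof.* Given the curves and all the $|Y_i|$, the signs of the responses are independent and uniform. Thus $\|H\tilde Y\|^2$ is a quadratic form in these signs with matrix $A=\operatorname{diag}(|\tilde Y_i|)H\operatorname{diag}(|\tilde Y_i|)$. This matrix has the same nonzero eigenvalues as $G(\tilde Y)$. For any positive semidefinite $A$, the inequality of Hsu, Kakade & Zhang (2012) gives
$$\mathbb P\Big(\sum_{i,i'}A_{ii'}\zeta_i\zeta_{i'}>\operatorname{tr}A+2\|A\|_2\sqrt x+2\|A\|_\infty x\Big)\le e^{-x}.$$
This proves the first claim conditionally on the curves.

The weights depend only on the curves. With $S_k=1+h_0+\dots+h_k$ and $S_{-1}=1$, we have $h_k/S_k^2\le1/S_{k-1}-1/S_k$. Hence $\sum_{k,d}w_{k,d}\le1$, and a union bound gives the second claim. □

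## 3. THEORETICAL PROPERTIES

### 3.1 Critical Separation Rates

For given $(\beta,q)$, the worst case errors of a test $\psi$ are
$$\alpha_n(\psi)=\sup_{P\in\mathcal P_q}\mathbb E_{P,0}\psi,\qquad\lambda_n(\psi,r)=\sup_{P\in\mathcal P_q}\ \sup_{\theta\in\Theta(r)}\mathbb E_{P,\theta}(1-\psi).$$

**Definition 3.1.** A sequence $r_n^\circ$ is the *critical separation rate* if $\inf_\psi\{\alpha_n(\psi)+\lambda_n(\psi,r_n)\}$ tends to one when $r_n/r_n^\circ\to0$ and to zero when $r_n/r_n^\circ\to\infty$.

Let $\ell_n=\log\log n$. For $\ell\in\{1,\ell_n\}$, and with the notation (4), define
$$M_n(\ell)=\min\Big\{\Big(\frac n{\sqrt\ell}\Big)^{1/(u+1/2)},\ \Big(\frac n\ell\Big)^{1/(u+a)},\ n^{1/\rho}\Big\},\qquad r_n(\ell)=M_n(\ell)^{-\beta}.\tag{7}$$
Then $r_n(1)=n^{-\beta/D}$. Table 1 lists the rates when one exponent is strictly the largest.

*Table 1: The three regimes.*

| Largest exponent | Critical rate $r_n(1)$ | Adaptive rate $r_n(\ell_n)$ |
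|---|---|---|
| $u+1/2$ | $n^{-\beta/(u+1/2)}$ | $(\sqrt{\log\log n}/n)^{\beta/(u+1/2)}$ |
| $u+a$ | $n^{-\beta/(u+a)}$ | $(\log\log n/n)^{\beta/(u+a)}$ |
| $\rho$ | $n^{-\beta/\rho}$ | $n^{-\beta/\rho}$ |

### 3.2 Asymptotic Results

**Theorem 3.2 (Upper bounds).** *Fix $\alpha\in(0,1)$ and let $A_n\to\infty$.*

*(a) For each $\beta>0$ and $q\ge2$, there are deterministic $k_n,d_n$ such that the level $\alpha$ test $\psi=\psi_{k_n,d_n}(\log(1/\alpha))$ satisfies $\lambda_n(\psi,A_nr_n(1))\to0$.*

*(b) $\lambda_n(\psi_{\rm TS},A_nr_n(\ell_n))\to0$, uniformly over $(\beta,q)$ in compact subsets of $(0,\infty)\times[2,\infty)$.*

Neither part can be improved.

**Theorem 3.3 (Lower bounds).** *Let $0<\delta_n\to0$.*

*(a) For each $\beta>0$ and $q\ge2$,*
$$\inf_\psi\big\{\alpha_n(\psi)+\lambda_n(\psi,\delta_nr_n(1))\big\}\to1.$$

*(b) For each nonempty open set $O\subset(0,\infty)\times(2,\infty)$,*
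$$\inf_\psi\ \sup_{(\beta,q)\in O}\big\{\alpha_n(\psi)+\lambda_n(\psi,\delta_nr_n(\ell_n))\big\}\to1.$$

*Both statements remain true if the errors are restricted to the form $s(X)Z$, and the function $s$ and the law of $X$ are revealed to the statistician.*

Since $\alpha$ is arbitrary, $n^{-\beta/D}$ is the critical separation rate. It equals the Gaussian sequence rate exactly when
$$q\ge\frac{4p}{p-2}\qquad\text{and}\qquad2\beta+\gamma+\frac12\ge\frac p{p-2}.$$
With fourth moments on the scores, a heteroscedastic error therefore needs eight moments.

The next result settles how far the smoothness condition in (3) can be relaxed.

**Corollary 3.4.** *Let $p=4$, and restrict the class to centered Gaussian errors independent of $X$. For all $\beta>0$ and $\gamma>1$, the critical separation rate is*
$$\max\big\{n^{-2\beta/(4\beta+2\gamma+1)},\ n^{-\beta/2}\big\}.$$
*The power of $\psi_{\rm TS}$ tends to one uniformly over $\Theta(r_n)$ whenever $r_n/\max(r_n^*,n^{-\beta/2})\to\infty$. The lower bound $n^{-\beta/2}$ holds for one fixed and known law of $X$, which satisfies the spacing condition in (3) and $\sup_t\mathbb EX(t)^4<\infty$.*

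*Proof.* Apply Theorem 3.2 with $q=16$, so that $a=1/4$ and the middle term of (7) is inactive. Cases 1 and 3 in the proof of Theorem 3.3 use homoscedastic Gaussian errors and designs with the stated properties. □

*Remark.* Both theorems also hold when separation is measured by $\|\Gamma^{1/2}\theta\|/\sigma$, with $M_n(\ell)^{-u/2}$ in place of $r_n(\ell)$. Indeed, the proof of Theorem 3.2 uses only separation in this norm, and inequality (A.1) transfers the lower bounds. For $p=4$ and Gaussian errors, the sharp counterpart of the restriction $u>7/2$ in Hilgert et al. (2013) is thus $u\ge3/2$.

To compare testing with estimation, we need an estimation bound that allows heteroscedastic errors.

**Proposition 3.5.** *Suppose that $p\ge4$ and $a\le1$. Let $\hat\theta$ be the least squares estimator on the first $\lceil n^{1/(u+1)}\rceil$ empirical principal components. Then $\|\hat\theta-\theta\|/\sigma=O_P(n^{-\beta/(u+1)})$, uniformly over $P\in\mathcal P_q$ and $\theta\in\Theta(0)$.*

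For $p\ge4$, the classical estimation rate therefore remains attainable as $a$ increases from $1/2$ to $1$, while the testing rate deteriorates. At $a=1$, that is, when $1/p+1/q=1/2$, we have $D=u+1$. No estimator can then be faster, since it would distinguish the two points used in Case 2 of Appendix A.3. The two minimax rates coincide, and in particular they do so at $p=q=4$.

## 4. AN EXAMPLE WITH BROWNIAN COVARIANCE

In the second regime, the least favorable variance function in Theorem 3.3 depends on $n$. The following example shows that, at $p=q=4$ and $\gamma=2$, a fixed law has the same effect up to a logarithm.

Let $U$ have density $f(t)=\frac45t\log^2(e/t)$ on $(0,1)$, and let
$$X(t)=\zeta f(U)^{-1/2}1\{U\le t\},\qquad\varepsilon=(1+\|X\|^2)^{1/2}Z.\tag{8}$$
Each curve has one jump, and very early jumps are rare and large.

We have $\mathbb EX(s)X(t)=\min(s,t)$. Hence $\phi_j(t)=\sqrt2\sin(\omega_jt)$ and $\kappa_j=\omega_j^{-2}$, where $\omega_j=(j-1/2)\pi$. The scores are $\xi_j=\sqrt2\,\zeta f(U)^{-1/2}\cos(\omega_jU)$. Since $\int_0^11/f=5/4$, it follows that $\mathbb E\xi_j^4\le5$, $\mathbb EX(t)^4\le5/4$ and $\mathbb E\varepsilon^4<\infty$.

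The curves therefore satisfy the decay, moment and spacing conditions of Lei (2014) with $\gamma=2$. If the errors were homoscedastic Gaussian, slopes of larger order than $n^{-\beta/(2\beta+5/2)}$ would be detectable.

**Proposition 4.1.** *Under (8), for every $\beta>0$, the slope can be estimated at the rate $n^{-\beta/(2\beta+3)}$ over $\Theta(0)$. If*
$$r_n=o\big((n\log^2n)^{-\beta/(2\beta+3)}\big),$$
*then the smallest total error for testing $\theta=0$ against $\Theta(r_n)$ tends to one, even when the law (8) is known.*

*Proof.* The first claim is Proposition 3.5. For the second, take a smooth function $g$ with compact support in $(0,1)$ and $\|g\|=1$. Put $m=(n\log^2n)^{1/(2\beta+3)}$ and $\theta(t)=\sigma r_n\sqrt m\,g(mt)$.

For an integer $b\ge\beta$, integration by parts and Bessel's inequality give $\sum_j\omega_j^{2b}\theta_j^2\le\|\theta^{(b)}\|^2\le Cr_n^2m^{2b}$. By Hölder's inequality, $\sum_jj^{2\beta}\theta_j^2\le Cr_n^2m^{2\beta}\to0$. Thus $\theta\in\Theta(r_n)$ for large $n$.

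The signal $\langle X,\theta\rangle=\zeta f(U)^{-1/2}\int_U^1\theta$ vanishes when $U>1/m$. When $U\le1/m\le1/2$, its square is at most $\sigma^2r_n^2/(mf(U))$, while $1+\|X\|^2\ge1/(2f(U))$. The Kullback–Leibler divergence from the null is therefore
$$\frac n2\,\mathbb E\frac{\langle X,\theta\rangle^2}{1+\|X\|^2}\le\frac{n\sigma^2r_n^2}m\,\mathbb P(U\le1/m)\le\frac{Cnr_n^2\log^2m}{m^3}\le Cr_n^2m^{2\beta}\to0.$$
Pinsker's inequality completes the proof. □

## 5. DISCUSSION

The assumptions behind the rate (2) play different roles. Eigenvalue spacing can be dropped. The smoothness condition can be weakened until only the range $1<2\beta+\gamma<3/2$ is excluded, and there the rate fails. Homoscedasticity matters at every smoothness level, since without it a fourth moment on the error no longer makes testing easier than estimation.

The results have several limitations. The new lower bounds use scores that are uncorrelated but dependent, and we make no such claim for independent scores. The upper bounds use conditional symmetry and a model without an intercept. The $\log\log n$ price in the second regime is proved for unknown $q$, and we have not determined the price there when only $\beta$ is unknown. Finally, we obtain rates and not sharp constants. The threshold in (5) is conservative, and we have not studied its numerical performance.

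## APPENDIX A. TECHNICAL PROOFS

The constants $c,C$ may depend on $\gamma,p,c_1,c_2,B,L,\alpha$ and on a compact set containing $(\beta,q)$. We prove uniform statements by arguing along an arbitrary sequence of admissible $(\beta,q,P,\theta)$. We write $\Delta=\langle\theta,\Gamma\theta\rangle$, and we often use the identities
$$\frac2p+\frac1\rho=1,\qquad\rho\Big(\frac p2-1\Big)=\frac p2,\qquad\frac{aq}2=\rho.$$

### A.1 Two Lemmas

The first lemma takes the place of perturbation bounds for individual eigenfunctions. Whitening by a regularized covariance is standard in kernel regression (Caponnetto & De Vito (2007)). Part (ii) follows the argument of Rudelson (1999), with a fixed Schatten index so that no logarithm appears.

**Lemma A.1.** *Let $m\to\infty$ with $m=o(n^{1/\rho})$. Put $W_{ij}=\|(\Gamma+\kappa_jI)^{-1/2}X_i\|^2$ and $W_i=W_{im}$.*

*(i) $\mathbb EW_{ij}^{p/2}\le(Cj)^{p/2}$ for all $j$.*

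*(ii) The event $\mathcal E=\{\hat\Gamma\succeq\frac34\Gamma-\frac14\kappa_mI\}$ has probability tending to one.*

*(iii) On $\mathcal E$, for every $j\le m$, we have $\hat\kappa_j\ge\kappa_j/2$, and the hat matrix on $j$ components satisfies $H_{ii}\le4W_{ij}/n$.*

*(iv) $\mathbb E\hat\kappa_m\le C\kappa_m$.*

*(v) If $\sigma=1$ and $H$ uses $m$ components, then $R:=\sum_iH_{ii}|\varepsilon_i|^{2/a}=O_P(m)$.*

*Proof.* (i) By Minkowski's inequality and $\gamma>1$,
$$(\mathbb EW_{ij}^{p/2})^{2/p}\le B^2\sum_s\frac{\kappa_s}{\kappa_s+\kappa_j}\le Cj.$$

(ii) Let $V_i=(\Gamma+\kappa_mI)^{-1/2}X_i$, $S=n^{-1}\sum_iV_i\otimes V_i$ and $e_n=\mathbb E\|S-\mathbb ES\|_\infty$. Then $e_n<\infty$ and $\mathbb ES\preceq I$.

The noncommutative Khintchine inequality (Lust-Piquard (1986)) states that, for self-adjoint matrices $A_i$ and $2\le p<\infty$,
$$\mathbb E\Big\|\sum_i\zeta_iA_i\Big\|_p\le C_p\Big\|\sum_iA_i^2\Big\|_{p/2}^{1/2}.$$
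We apply it conditionally on the curves to $A_i=V_i\otimes V_i$. Let $\mathbf V$ be the map $z\mapsto(\langle V_i,z\rangle)_{i\le n}$, so that $\|\mathbf V\|_\infty^2=n\|S\|_\infty$. Since $\sum_iA_i^2=\mathbf V^*\operatorname{diag}(W_i)\mathbf V$,
$$\Big\|\sum_iA_i^2\Big\|_{p/2}\le n\|S\|_\infty\Big(\sum_iW_i^{p/2}\Big)^{2/p}.$$
Symmetrization, the Cauchy–Schwarz and Jensen inequalities, and (i) now give
$$e_n\le Cn^{-1/2}(1+e_n)^{1/2}\big(n\mathbb EW_1^{p/2}\big)^{1/p}\le C\big\{(1+e_n)\,mn^{-1/\rho}\big\}^{1/2}.$$
Hence $e_n\to0$. The event $\mathcal E$ holds whenever $\|S-\mathbb ES\|_\infty\le1/4$.

(iii) On $\mathcal E$, the min-max principle gives $\hat\kappa_j\ge\frac34\kappa_j-\frac14\kappa_m\ge\kappa_j/2$. Thus $1/\hat\kappa_s\le3/(\hat\kappa_s+\kappa_j)$ for $s\le j$. Also $\hat\Gamma+\kappa_jI\succeq\frac34(\Gamma+\kappa_jI)$. Therefore
$$nH_{ii}\le3\langle X_i,(\hat\Gamma+\kappa_jI)^{-1}X_i\rangle\le4W_{ij}.$$

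(iv) By Ky Fan's principle,
$$\frac m2\hat\kappa_m\le\sum_{j>m/2}\hat\kappa_j\le\sum_{j>m/2}\langle\phi_j,\hat\Gamma\phi_j\rangle.$$
The right side has mean $\sum_{j>m/2}\kappa_j\le Cm\kappa_m$.

(v) On $\mathcal E$, $R\le4n^{-1}\sum_iW_i|\varepsilon_i|^{2/a}$. By Hölder's inequality, this bound has mean at most $4(\mathbb EW_1^{p/2})^{2/p}(\mathbb E|\varepsilon|^q)^{1/\rho}\le Cm$. □

**Lemma A.2.** *For $s\ge1$ and $y\in\mathbb R^n$, $\|G(y)\|_s^s\le\sum_iH_{ii}|y_i|^{2s}$.*

*Proof.* Choose an orthonormal basis $(v_j)$ of the range of $H$ consisting of eigenvectors of $G(y)$. The eigenvalue for $v_j$ is $\sum_iy_i^2v_{ji}^2$. By Jensen's inequality, its $s$th power is at most $\sum_i|y_i|^{2s}v_{ji}^2$. Sum over $j$ and use $\sum_jv_{ji}^2=H_{ii}$. □

### A.2 Proof of the Upper Bounds (Theorem 3.2)

Take $\ell=1$ in part (a) and $\ell=\ell_n$ in part (b), and write $M=M_n(\ell)$. The tests are invariant under rescaling of $Y$, so we assume $\sigma=1$.

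*Step 1: choice of $k$ and $d$.* Let $\theta\in\Theta(r)$ and $m'=\lceil(2L/r)^{1/\beta}\rceil$. Then $\sum_{j>m'}\theta_j^2\le r^2/4$, and so
$$\Delta\ge\tfrac34\kappa_{m'}r^2\ge cr^{u/\beta}.\tag{A.1}$$
For $r=A_nM^{-\beta}$ this gives $\Delta\ge(t/M)^u$, where $t=\min(M,cA_n^{1/\beta})\to\infty$. This is the only form of separation used below. By (7),
$$\sqrt{M\ell}+M^a\ell=o(n\Delta).\tag{A.2}$$
Splitting the sum $\sum_j\theta_j^2$ at $j=M/t$ gives
$$\|\theta\|^2\le c_1^{-1}(M/t)^\gamma\Delta+L^2(M/t)^{-2\beta}\le C(M/t)^\gamma\Delta.$$

Choose $m=2^k$ and $h=2^{-d}$ such that
$$\frac M{2\sqrt t}<m\le\frac M{\sqrt t},\qquad\frac{M^\rho}n\le h<\frac{2M^\rho}n.$$
Since $1\le t\le M\le n^{1/\rho}$ for large $n$, both $k$ and $d$ lie in $\{0,\dots,K\}$. Moreover $m\to\infty$ and $m=o(M)$, so Lemma A.1 applies, and
$$\kappa_m\|\theta\|^2\le Ct^{-\gamma/2}\Delta=o(\Delta).\tag{A.3}$$
Let $x=\log(1/\alpha)$ in part (a) and $x=\log\{1/(\alpha w_{k,d})\}$ in part (b). It suffices to show that $\psi_{k,d}(x)=1$ with probability tending to one.

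*Step 2: the weights.* By the first term of (6), $x\le C\ell$. On $\mathcal E$,
$$h_0+\dots+h_k\le\frac4n\sum_{j\in\{1,2,4,\dots,m\}}\max_iW_{ij}.$$
By Lemma A.1(i), $\mathbb E\max_iW_{ij}\le Cn^{2/p}j$. The right side thus has mean at most $Cmn^{-1/\rho}\to0$.

It follows that $\bar h:=\min(h,h_k)=o_P(1)$. By the second term of (6), $w_{k,d}\ge\bar h^2/16>0$ with probability tending to one. Since $z\log(1/z)\to0$ as $z\downarrow0$, in both parts we obtain
$$\bar h(1+x)=o_P(1).\tag{A.4}$$

*Step 3: the signal.* Let $\mu_i=\langle X_i,\theta\rangle$, so that $\mathbb E\|\mu\|^2=n\Delta$. On $\mathcal E$, for large $n$, (A.3) gives
$$\|\mu\|^2=n\langle\theta,\hat\Gamma\theta\rangle\ge n\Delta/2.$$
By Lemma A.1(iv) and (A.3), the projection loses little:
$$\|(I-H)\mu\|^2=n\sum_{j>m}\hat\kappa_j\langle\theta,\hat\phi_j\rangle^2\le n\hat\kappa_m\|\theta\|^2=o_P(n\Delta).$$

The trimming also loses little. By Cauchy–Schwarz, $\mu_i^2\le W_i(\Delta+\kappa_m\|\theta\|^2)\le2\Delta W_i$. On $\mathcal E$, a discarded index has $W_i>M^\rho/4$, and
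$$\mathbb E\big[W_11\{W_1>M^\rho/4\}\big]\le Cm^{p/2}M^{-\rho(p/2-1)}=C(m/M)^{p/2}\to0.$$
Hence $\|\mu-\tilde\mu\|^2=o_P(n\Delta)$.

Finally, $\operatorname{tr}G(\tilde\mu)\le\bar h\|\mu\|^2$. Together with (A.4), these bounds show that
$$T(\tilde\mu)\ge\big(\tfrac12-o_P(1)\big)n\Delta,\qquad(1+x)\operatorname{tr}G(\tilde\mu)=o_P(n\Delta).\tag{A.5}$$

*Step 4: the noise.* We claim that
$$\|G(\tilde\varepsilon)\|_\infty=O_P(M^a),\qquad\|G(\tilde\varepsilon)\|_2=O_P(M^a+M^{1/2}).\tag{A.6}$$

Suppose first that $a\le1$. Lemmas A.2 and A.1(v) give $\|G(\tilde\varepsilon)\|_{1/a}\le R^a=O_P(M^a)$. This bounds the operator norm. Since the rank is at most $m$, we also have $\|G(\tilde\varepsilon)\|_2\le m^{\max(1/2-a,0)}\|G(\tilde\varepsilon)\|_{1/a}$, which gives (A.6).

If $a>1$, we split according to whether $\varepsilon_i^2\le M^a$:
$$\operatorname{tr}G(\tilde\varepsilon)\le M^{a-1}R+h\sum_i\varepsilon_i^21\{\varepsilon_i^2>M^a\}.$$
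The first term is $O_P(M^a)$. The second has mean at most $2M^\rho M^{a(1-q/2)}=2M^a$. The trace dominates both norms, so (A.6) holds again.

*Step 5: conclusion.* We have $0\preceq G(\tilde Y)\preceq2G(\tilde\mu)+2G(\tilde\varepsilon)$. By (A.2), (A.5), (A.6) and $x\le C\ell$, the threshold in (5) is $o_P(n\Delta)$. The statistic is
$$T(\tilde Y)=T(\tilde\mu)+T(\tilde\varepsilon)+2\sum_i\tilde\varepsilon_i\big\{(H\tilde\mu)_i-H_{ii}\tilde\mu_i\big\}.$$

Condition on the curves and on all the $|\varepsilon_i|$. The second term then has second moment at most $2\|G(\tilde\varepsilon)\|_2^2$. The third has second moment at most
$$8\tilde\mu^TG(\tilde\varepsilon)\tilde\mu+8\sum_iH_{ii}^2\tilde\varepsilon_i^2\tilde\mu_i^2\le16\|G(\tilde\varepsilon)\|_\infty\|\mu\|^2.$$
Here we used that $H_{ii}\tilde\varepsilon_i^2$ is a diagonal entry of $\operatorname{diag}(\tilde\varepsilon)H\operatorname{diag}(\tilde\varepsilon)$, whose operator norm is $\|G(\tilde\varepsilon)\|_\infty$. Both conditional second moments are $o_P(n^2\Delta^2)$.

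By Chebyshev's inequality and (A.5), $T(\tilde Y)\ge(1/2-o_P(1))n\Delta$. This exceeds the threshold with probability tending to one. □

### A.3 Proof of the Lower Bounds (Theorem 3.3)

*Reduction.* For part (a), it suffices to prove a lower bound for each of the three terms of (7).

For part (b), note that two of the exponents $u+1/2$, $u+a$ and $\rho$ agree only along curves in the $(\beta,q)$ plane. So $O$ contains a nondegenerate closed rectangle on which one exponent is strictly the largest. For large $n$, the corresponding term is the minimum in (7) throughout that rectangle. It suffices to treat each of the three possibilities on such a rectangle.

For errors $s(X)Z$, let $\Lambda_\theta$ be the likelihood ratio of the sample under $\theta$ against the null. Integrating out the Gaussian variables gives
$$\mathbb E_0\Lambda_\theta\Lambda_{\theta'}=\Big[\mathbb E\exp\Big\{\frac{\langle X,\theta\rangle\langle X,\theta'\rangle}{s^2(X)}\Big\}\Big]^n.\tag{A.7}$$
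If $\bar\Lambda$ is a mixture of such ratios, then the type I error of any test plus its average type II error is at least $1-\frac12(\mathbb E_0\bar\Lambda^2-1)^{1/2}$.

*Two designs.* Let $\kappa_j=c_1j^{-\gamma}$, let $(\phi_j)$ be the Haar basis, and let $X=\sum_j\kappa_j^{1/2}\xi_j\phi_j$. For $k\ge1$, put $m_k=2^k$ and $I_k=\{m_k+1,\dots,2m_k\}$. The block $I_k$ indexes one level of the basis.

In the *independent design*, $\xi_j=\zeta_j$ for all $j$.

In the *rare event design*, let $J$ be independent of the signs, with $\mathbb P(J=k)=m_k^{-\rho}$ for $k\ge1$ and the remaining mass at $0$. This is possible because $\rho>1$. Set $\xi_1=\zeta_1$, $\xi_2=\zeta_2$ and
$$\xi_j=\zeta_j-\frac1{m_k}\sum_{j'\in I_k}\zeta_{j'}+\zeta_0\,m_k^{(\rho-1)/2}\,1\{J=k\},\qquad j\in I_k.$$
These scores are centered. Within a block, the centered signs have covariance $1\{j=j'\}-1/m_k$, and the last term contributes $1/m_k$. Different blocks are uncorrelated. The scores are therefore orthonormal, and
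$$(\mathbb E|\xi_j|^p)^{1/p}\le2+m_k^{(\rho-1)/2-\rho/p}=3.$$
Their block sums are
$$\sum_{j\in I_k}\xi_j=\zeta_0\,m_k^{(\rho+1)/2}\,1\{J=k\}.\tag{A.8}$$
In particular, $J$ is a function of $X$.

Both designs satisfy the spacing condition in (3). At each $t$, only one Haar function per level is nonzero, so both also satisfy $\sup_t(\mathbb E|X(t)|^p)^{1/p}\le C\sum_{k\ge0}2^{k(1-\gamma)/2}<\infty$.

*Alternatives.* For a sign vector $\eta$, let
$$\theta^{k,\eta}=\tau\sum_{j\in I_k}\eta_j\kappa_j^{-1/2}\phi_j,$$
with $\tau>0$ chosen so that $\|\theta^{k,\eta}\|=r\sigma$. Then
$$\Delta=m_k\tau^2\le Cm_k^{-\gamma}r^2\sigma^2,\qquad\text{and }\ \theta^{k,\eta}\in\Theta(r)\ \text{ if }\ (2m_k)^\beta r\le L.\tag{A.9}$$
Write $\theta^k$ when all $\eta_j=1$. In the rare event design, (A.8) gives
$$\langle X,\theta^k\rangle^2=\Delta\,m_k^\rho\,1\{J=k\}.\tag{A.10}$$
In each case below, $M$ is the relevant term of (7) and $r=\delta_nM^{-\beta}$. The membership condition in (A.9) holds for large $n$ whenever $m_k\le2M$.

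**Case 1: $M=(n/\sqrt\ell)^{1/(u+1/2)}$.** Use the independent design with $\varepsilon=Z$. Choose $m_k\in[M,2M)$ and draw $\eta$ uniformly. By (A.9), $\Delta\le C\delta_n^2M^{-u}$. Since $u>1$, for large $n$ we have
$$\langle X,\theta^{k,\eta}\rangle^2\le m_k\Delta\le1,\qquad\frac{n^2\Delta^2}{m_k}\le C\delta_n^4\ell,\qquad n\Delta^2\le\frac{CM\ell}n\to0.$$

Let $\theta,\theta'$ be two such slopes, possibly built for different values of $\beta$. We use $e^z\le1+z+z^2$ for $|z|\le1$, together with $\mathbb E\langle X,\theta\rangle^4\le3\Delta^2$. Then (A.7) gives
$$\mathbb E_0\Lambda_\theta\Lambda_{\theta'}\le\exp\{n\langle\theta,\Gamma\theta'\rangle+3n\Delta\Delta'\}=(1+o(1))\exp\{n\langle\theta,\Gamma\theta'\rangle\}.$$
The last exponential equals one for different blocks. For the same block, its average over the signs is $\cosh^{m_k}(n\tau^2)\le\exp(C\delta_n^4\ell)$. With $\ell=1$, this proves the bound needed for part (a).

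For part (b), fix $q$ and let $\beta$ range over a side of the rectangle. The index $k$ then takes $N\ge c\log n$ values. Select one $\beta$ for each value, and mix the $N$ priors uniformly. Then
$$\mathbb E_0\bar\Lambda^2\le(1+o(1))\big\{1+N^{-1}(\log n)^{C\delta_n^4}\big\}\to1.$$

**Case 2: $M=(n/\ell)^{1/(u+a)}$.** Use the rare event design.

For part (a), choose $m_k\in[M,2M)$ and let $s^2(X)=1+m_k^a1\{J=k\}$. Since $m_k^{aq/2}\,\mathbb P(J=k)=1$, we have $\sigma\le C$. By (A.9) and (A.10), the Kullback–Leibler divergence between $\theta^k$ and the null is at most
$$\frac{n\Delta}{2m_k^a}\le C\delta_n^2\,nM^{-u-a}=C\delta_n^2\to0.$$
Pinsker's inequality gives the claim.

For part (b), we construct one variance function that is nearly least favorable for many values of $q$ at once. The idea is to make the log variance a concave function of the block index, so that each $q$ corresponds to a different tangent line.

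Fix $\beta$ and let $q$ range over a side of the rectangle. Then $a$ ranges over an interval $[a_-,a_+]$ with $u+a_->\rho$. Put $\nu=\log_2(n/\ell_n)$. Let $\mathcal N$ be a maximal arithmetic progression of integers in $[\nu/(u+a_+),\,\nu/(u+a_-)]$ with step $\lceil\sqrt\nu\rceil$. Its size satisfies $N\ge c\sqrt{\log n}$. For $k\in\mathcal N$ set
$$a_k=\nu/k-u,\qquad q_k=2\rho/a_k.$$
Then $(\beta,q_k)$ lies in the rectangle and $m_k^{u+a_k}=n/\ell_n$. So $M=m_k$ at this parameter.

Let $F(z)=\nu\log z-uz$. Then $F'(k)=a_k$, and $F''\le-1/\nu$ on $(0,\nu]$, an interval containing $\mathcal N$. Define $v_k=2^{F(k)}$ and $g_k=v_km_k^{-a_k}$. Taylor's theorem gives
$$v_jm_j^{-a_k}\le g_k\,2^{-(j-k)^2/(2\nu)},\qquad j,k\in\mathcal N.\tag{A.11}$$

Let $s^2(X)=v_J$ if $J\in\mathcal N$, and let $s^2(X)=\min_{k\in\mathcal N}g_k$ otherwise. The resulting law of $(X,s(X)Z)$ belongs to every $\mathcal P_q$. Let $\sigma_k$ be its value of $\sigma$ for $q=q_k$. Since $\mathbb P(J=j)^{2/q_k}=m_j^{-a_k}$, Minkowski's inequality in $L^{q_k/2}$ yields
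$$\sigma_k^2\le C\Big(g_k+\sum_{j\in\mathcal N}v_jm_j^{-a_k}\Big)\le Cg_k.$$
The last step uses (A.11) and the spacing of $\mathcal N$.

For the parameter $(\beta,q_k)$, take the alternative $\theta^k$ with norm $\delta_nm_k^{-\beta}\sigma_k$, and write $\Delta_k$ for its value of $\Delta$. By (A.9),
$$\Delta_k\le C\delta_n^2m_k^{-u}g_k=C\delta_n^2\,v_k\,\ell_n/n.$$
Hence $z_k:=\Delta_km_k^\rho/v_k\le C\delta_n^2m_k^{\rho-u-a_k}\le1$ for large $n$. By (A.7) and (A.10),
$$\mathbb E_0\Lambda_{\theta^k}^2=\big\{1+m_k^{-\rho}(e^{z_k}-1)\big\}^n\le\exp(2n\Delta_k/v_k)\le(\log n)^{C\delta_n^2}.$$
For $j\ne k$, the two signals are supported on disjoint events, so $\mathbb E_0\Lambda_{\theta^j}\Lambda_{\theta^k}=1$. The uniform mixture therefore satisfies
$$\mathbb E_0\bar\Lambda^2\le1+N^{-1}(\log n)^{C\delta_n^2}\to1.$$

**Case 3: $M=n^{1/\rho}$.** Use the rare event design with $\varepsilon=Z$, and fix any $(\beta,q)$. Let $k$ be the largest integer with $(2m_k)^\beta r\le L$. Then $\theta^k\in\Theta(r)$ and $m_k/M\to\infty$.

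By (A.10), the samples under $\theta^k$ and under the null can be coupled to agree unless some curve has $J=k$. This has probability at most $nm_k^{-\rho}\to0$. Since $M$ does not involve $\ell$, both parts follow.

Each case uses a single law $P$ for each $n$. Revealing that law therefore does not affect the bounds. □

### A.4 Proof of Proposition 3.5

Assume $\sigma=1$ and let $m=\lceil n^{1/(u+1)}\rceil$. Lemma A.1 applies because $u+1>2\ge\rho$. Note that $m^{1+\gamma}/n\asymp m^{-2\beta}$. Let $\hat\Pi$ be the projection onto the span of $\hat\phi_1,\dots,\hat\phi_m$.

On $\mathcal E$, the stochastic error satisfies
$$\|\hat\theta-\hat\Pi\theta\|^2\le\frac{\|H\varepsilon\|^2}{n\hat\kappa_m}\le\frac{2\|H\varepsilon\|^2}{n\kappa_m}.$$
Given the curves and all the $|\varepsilon_i|$, the mean of $\|H\varepsilon\|^2$ is $\sum_iH_{ii}\varepsilon_i^2$. Since $a\le1$, this is at most $m+R=O_P(m)$. Thus $\|\hat\theta-\hat\Pi\theta\|=O_P(m^{-\beta})$.

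For the bias, fix $b\in(0,1)$. By Lemma A.1(iv), with probability at least $1-Cb^\gamma$ we have $\hat\kappa_m\le\kappa_j/2$ for all $j\le bm$. On this event, for $j\le bm$, the identity
$$(\kappa_jI-\hat\Gamma)(I-\hat\Pi)\phi_j=(I-\hat\Pi)(\Gamma-\hat\Gamma)\phi_j$$
gives $\|(I-\hat\Pi)\phi_j\|\le2\kappa_j^{-1}\|(\hat\Gamma-\Gamma)\phi_j\|$. Consequently
$$\|(I-\hat\Pi)\theta\|\le L(bm)^{-\beta}+2\sum_{j\le m}|\theta_j|\,\kappa_j^{-1}\|(\hat\Gamma-\Gamma)\phi_j\|.$$
Since $p\ge4$,
$$\mathbb E\|(\hat\Gamma-\Gamma)\phi_j\|^2\le n^{-1}\mathbb E\big[\|X\|^2\langle X,\phi_j\rangle^2\big]\le C\kappa_j/n.$$
By Cauchy–Schwarz, the sum in the bias bound has mean at most $C\|\theta\|(m^{1+\gamma}/n)^{1/2}\le Cm^{-\beta}$. As $b$ is arbitrary, the bias is also $O_P(m^{-\beta})$. □
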